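\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\half}{\boldsymbol{\tfrac12}}
\newcommand{\eps}{\epsilon}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\last}{\mathsf{last}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The Capacity of a Weak Learner\\ and the Price of Adaptive Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
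\maketitle

\begin{abstract}
A $Z$-learner is a weak learner whose pattern of mistakes is only promised to lie in a set $Z$. Bressan et al.\ (NeurIPS 2026) determined which sets of false-positive/false-negative rates can be boosted. We determine how fast, for arbitrary sets of confusion matrices. We define the \emph{capacity} of $Z$ as the best error exponent per call to the learner. For every binary guarantee, convex or not, and for every cost-sensitive guarantee on any number of labels, we compute it exactly as a max--min Chernoff information. For arbitrary guarantees on any number of labels, we give one algorithm that knows nothing about $Z$ and asymptotically makes at most twice as many calls as the best booster designed for $Z$. The factor two is optimal, already for two labels. For false-positive/false-negative guarantees we also obtain tight bounds at every accuracy. They depend on an angle, and the previous margin-based bound can be the fourth power of the truth. Finally, we answer the question of Bressan et al.\ on confidence amplification: the critical failure probability is exactly $1/2$.
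\end{abstract}

\section{Introduction}

Consider two screening tests. The first never raises a false alarm and catches one case in a hundred. The second is right $50.5\%$ of the time. On a balanced population they have the same accuracy, and if either promise can be met under every distribution, then boosting reaches any error $\eps$. However, the first needs about $100\ln(1/\eps)$ calls to the weak learner, while the second needs about $20{,}000\ln(1/\eps)$. The cost of boosting depends on the kind of mistakes the learner makes.

Bressan et al.~\cite{B26} introduced a general language for such promises. A $Z$-learner returns hypotheses whose false-positive and false-negative rates are dominated by some point of a set $Z\subseteq[0,1]^2$. They proved that a closed $Z$ is boostable exactly when its convex hull has positive $\ell_\infty$ distance $\gamma^*$ from the region attainable by coin tosses. They also gave an algorithm that boosts without knowing $Z$, with $\widetilde O(1/(\gamma^*)^2)$ calls.

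For the classical guarantee, error at most $1/2-\gamma$, much more is known. Freund~\cite{F95} found the optimal number of calls, and AdaBoost~\cite{FS97} attains the optimal error exponent without knowing $\gamma$. This work seeks the corresponding theory for general guarantees:
\begin{center}
\emph{How many calls does it take to boost $Z$, and how many more if $Z$ is unknown?}
\end{center}

Our first result identifies the relevant quantity. A weak hypothesis is a noisy channel from the true label to the prediction. The booster chooses the distribution of the labels, and the learner chooses any channel that $Z$ permits. For two labels, the optimal error exponent is the value of this one-round game when the payoff is Chernoff's testing exponent. This value is not determined by $\gamma^*$, or even by the convex hull of $Z$.

Our second and main result concerns adaptivity, for any number of labels and any closed set of confusion matrices. A single algorithm is within a factor of two of the best possible booster on every such set. The competing booster may know $Z$ and may combine hypotheses in any way. We also show that the factor two cannot be lowered, so the fact that AdaBoost adapts at no cost does not extend to general guarantees.

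Our third result concerns learners that succeed only with a fixed probability. Bressan et al.\ amplify confidence without knowing $Z$ when the failure probability is below $1/3$, and ask whether this limit is inherent. We show that there is an inherent limit and that it equals $1/2$.

\subsection{Main Results}

Let $\X$ be a countable domain, let $\Y=[k]$ with $k\ge2$, and let $\Sigma$ be a finite set of predictions. Usually $\Sigma=\Y$, but $\Sigma$ may also contain abstentions or lists. A hypothesis assigns to each $x$ a distribution $h(\cdot|x)\in\Delta_\Sigma$. Its \emph{confusion matrix} for a target $f:\X\to\Y$ and a distribution $\D$ is
\[
M(y,a)=\E_{x\sim\D}\big[\mathbb I\{f(x)=y\}\,h(a|x)\big].
\]

\begin{definition}[Guarantee, $Z$-learner]
A \emph{guarantee} is a closed set $Z\subseteq\Delta_{\Y\times\Sigma}$ that contains a matrix with each possible label marginal. An algorithm $\A$ is a \emph{$Z$-learner} for $\F\subseteq\Y^\X$ with sample complexity $m_0$ if the following holds for all $f\in\F$, all $\D$, and all $\xi,\delta\in(0,1)$. Given $\xi,\delta$ and $m_0(\xi,\delta)$ i.i.d.\ labeled examples, with probability at least $1-\delta$ it returns a hypothesis whose confusion matrix is within $\ell_1$ distance $\xi$ of $Z$.
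\end{definition}

A nonempty set $Z\subseteq[0,1]^2$ is identified with the set of binary confusion matrices whose pair $(\FP,\FN)$ is dominated by a point of $\overline Z$. We call these guarantees \emph{planar}. For them, our definition is that of~\cite{B26}, up to a constant factor in $\xi$.

A \emph{booster} receives $\eps,\delta$ and the function $m_0$, but not $\F$. It may draw labeled examples, call $\A$ on any labeled sequences, read the returned probabilities $h(a|x)$ at any points, and output any predictor. We require only that its sample size be independent of the domain: the number of examples it draws while making at most $T$ calls is bounded in terms of $T,\eps,\delta,m_0$.

\begin{definition}[Rate, capacity]
A booster \emph{achieves rate $R$} on $Z$ if for all $0<r<R$, all $\delta$ and all $m_0$ there is $\eps_0>0$ with the following property. For every $\eps<\eps_0$, every class, every $Z$-learner for it with sample complexity $m_0$, and every target in the class and distribution, with probability at least $1-\delta$ the booster makes at most $\ln(1/\eps)/r$ calls and returns a predictor of error at most $\eps$. The \emph{capacity} $\capa(Z)\in[0,\infty]$ is the supremum of the rates that boosters achieve on $Z$.
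\end{definition}

For nonnegative vectors $P,Q$ on $\Sigma$ and a \emph{tilt} $s\in(0,1)$, let
\[
C_s(P,Q)=-\ln\sum_{a\in\Sigma}P(a)^sQ(a)^{1-s}.
\]

\begin{theorem}[\textbf{Capacity of a binary guarantee}]\label{thm:binary}
If $k=2$, then every guarantee $Z$ satisfies
\[
\capa(Z)=\sup_{0<s<1}\ \sup_{0\le q\le1}\ \min\Big\{C_s(P,Q)\;:\;P,Q\in\Delta_\Sigma,\ \begin{pmatrix}qP\\(1-q)Q\end{pmatrix}\in Z\Big\}.
\]
\end{theorem}

The following planar examples are worked out in Appendix~\ref{app:angle}.
\begin{center}
\begin{tabular}{lcl}
\toprule
$Z$ & margin $\gamma^*$ & $\capa(Z)$\\
\midrule
$\{\bz:z_1+z_2\le\frac12-\gamma\}$ & $\gamma/2$ & $-\frac12\ln(1-4\gamma^2)\approx2\gamma^2$\\[2pt]
$\{(0,\frac12-\gamma),(\frac12-\gamma,0)\}$ & $\gamma/2$ & $-\frac12\ln(1-2\gamma)\approx\gamma$\\[2pt]
$\{(0,1-\gamma)\}$ & $\gamma^2/4$ & $-\ln(1-\gamma)\approx\gamma$\\
\bottomrule
\end{tabular}
\end{center}
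The first guarantee is the convex hull of the second. Thus taking the convex hull, which preserves boostability, can square the cost of boosting.

\begin{theorem}[\textbf{The price of adaptivity is two}]\label{thm:adaptive}\leavevmode
\begin{enumerate}
\item For every $k$ and $\Sigma$, there is one booster that achieves rate $\capa(Z)/2$ on every guarantee $Z$.
\item There are two binary guarantees, each of capacity $\ln2$, such that no booster achieves a rate above $(\ln 2)/2$ on both.
\end{enumerate}
\end{theorem}

The factor in the first item does not depend on $k$. It comes from a one-round game in which every pair of labels holds a \emph{duel}. Let $J\subseteq\Y$ with $|J|\ge2$ be the set of labels that occur, and let $E_J$ be its set of unordered pairs. A \emph{query} is a distribution $\mu$ on the ordered pairs $(y,y')$ of distinct labels of $J$. One should think of $\mu_{yy'}$ as the mass given to examples of label $y$ that are hard to tell from $y'$. A \emph{response} $W$ assigns a distribution $W_{yy'}\in\Delta_\Sigma$ to each ordered pair. Define
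\[
M_{\mu,W}(y,a)=\sum_{y'\ne y}\mu_{yy'}W_{yy'}(a),\qquad Z[\mu]=\{W:M_{\mu,W}\in Z\},
\]
where rows outside $J$ are zero. The set $Z[\mu]$ is nonempty and compact. For tilts $\bs\in(0,1)^{E_J}$ and $e=\{y<y'\}$, write $C^e_{\bs}(W)=C_{s_e}(W_{yy'},W_{y'y})$. For \emph{priorities} $\lambda\in\Delta_{E_J}$, and with $0\cdot\infty=0$, let
\[
V_J(\lambda,\bs)=\sup_\mu\min_{W\in Z[\mu]}\sum_{e\in E_J}\lambda_eC^e_{\bs}(W).
\]
Finally, with $\half$ denoting the constant vector, let
\[
R_{1/2}(Z)=\min_J\inf_\lambda V_J(\lambda,\half),\quad
\underline R(Z)=\min_J\sup_{\bs}\inf_\lambda V_J(\lambda,\bs),\quad
\overline R(Z)=\min_J\inf_\lambda\sup_{\bs}V_J(\lambda,\bs).
\]

\begin{theorem}[\textbf{Capacity for any number of labels}]\label{thm:multi}
Every guarantee satisfies
\[
R_{1/2}(Z)\le\underline R(Z)\le\capa(Z)\le\overline R(Z)\le2R_{1/2}(Z).
\]
If $Z=\{M:\sum_{y,a}w(y,a)M(y,a)\le z\}$ is a cost-sensitive guarantee, then $\underline R(Z)=\capa(Z)=\overline R(Z)$. In this case $\capa(Z)$ is the smallest capacity of a restriction of $Z$ to two true labels.
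\end{theorem}

For $k=2$ there is only one duel, so $\underline R=\overline R$ and Theorem~\ref{thm:binary} follows.

These statements concern the limit $\eps\to0$. For planar guarantees we also obtain bounds at every accuracy. Let $\phi(u)=\arcsin\sqrt{\min\{u,1\}}$, and define the \emph{angular margin}
\[
\theta(Z)=\sup_{0<q<1}\ \inf_{\bz\in Z}\ \Big[\frac\pi2-\phi\Big(\frac{z_1}{1-q}\Big)-\phi\Big(\frac{z_2}{q}\Big)\Big]_+ .
\]

\begin{theorem}[\textbf{Angular margin}]\label{thm:angle}
Let $Z$ be a boostable planar guarantee, let $\theta=\theta(Z)$, and let $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item A booster that does not depend on $Z$ reaches error $\eps$ in $O(\theta^{-2}\ln(8/\eps))$ calls, with probability at least $1-\delta$.
\item Let $\theta\le1$ and $0\le T<\frac12\theta^{-2}\ln\frac1{8\eps}$. For every booster there is an instance with a $Z$-learner on which, with probability at least $7/8$, it makes more than $T$ calls or has error above $\eps$.
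\item The two margins satisfy $4\gamma^*\le\sin\theta\le(8\gamma^*)^{1/4}$.
\end{enumerate}
\end{theorem}

So the true dependence on the guarantee lies between $(\gamma^*)^{-2}$ and $(\gamma^*)^{-1/2}$. The first and third rows of the table attain the two ends.

For the last result, recall from~\cite{B26} that a \emph{$(\delta_0,Z)$-learner} meets the planar guarantee $Z$, up to any requested slack, but only with probability $1-\delta_0$.

\begin{theorem}[\textbf{Confidence threshold}]\label{thm:confidence}
Fix $\delta_0\in(0,1)$. An algorithm that turns every $(\delta_0,Z)$-learner into a $\conv(Z)$-learner, for all planar $Z$ and all classes at once, exists if and only if $\delta_0<1/2$.
\end{theorem}

\paragraph{Technical challenges.}
Testing exponents describe independent observations, whereas weak hypotheses can be correlated adversarially. Reweighting removes this difference, but only for a tilt fixed in advance, and a minimax argument is needed to show that fixing it loses nothing for two labels. With more labels, $Z$ constrains only the aggregate matrix, so the learner can move its mistakes from one duel to another. Running the duels separately would lose a factor of up to $\binom k2$. We run them together and search for the best mixture without knowing $Z$. Finally, the lower bound on adaptivity needs a learner that has no memory, yet stops cooperating after the booster has spent half of its calls on it.

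\subsection{Related Work}

The closest work is~\cite{B26}, which builds on the cost-sensitive and multi-objective theory of~\cite{B25}. These papers study which guarantees can be boosted and give upper bounds in terms of additive margins. Optimal strategies for particular weak learning conditions come from boost-by-majority~\cite{F95}, drifting games~\cite{S01}, and the multiclass theory of Mukherjee and Schapire~\cite{MS13}. Our capacity lower bounds on the number of calls extend Freund's construction, in which the target is random and the weak hypotheses are noisy copies of it. Like his, they concern boosters that work for all classes. Additional structure can reduce the number of calls~\cite{AGHM21,PT26}.

Several ingredients of our algorithm are classical. At $s=1/2$, the update within one duel is essentially the confidence-rated update of Schapire and Singer~\cite{SS99}, also used in InfoBoost~\cite{A00}. Hatano and Warmuth~\cite{HW03} showed that InfoBoost can be quadratically faster than AdaBoost on one-sided hypotheses, which is the effect seen in our table. Asymmetric exponential losses appear in~\cite{MV11}, weights on pairs of an example and a wrong label in~\cite{FS97}, and all-pairs reductions in~\cite{ASS00}.

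The quantity $C_s$ is due to Chernoff~\cite{C52}, and Lemma~\ref{lem:testing} is a variant of a bound of Shannon, Gallager and Berlekamp~\cite{SGB67}. Related exponents describe testing with adaptively chosen experiments~\cite{H09,NAV13}. In those works the channels are fixed and the noise is conditionally independent.

\section{Preliminaries}

For distributions $P,Q$, H\"older's inequality shows that $C_s(P,Q)$ is nonnegative and concave in $s$. Consequently
\begin{equation}\label{eq:concave}
2\min\{s,1-s\}\,C_{1/2}(P,Q)\le C_s(P,Q)\le2\,C_{1/2}(P,Q).
\end{equation}
This gives $\overline R\le2R_{1/2}$, and $R_{1/2}\le\underline R$ holds by definition. As a function of $(P,Q)$, $C_s$ is convex and is continuous with values in $(-\infty,\infty]$.

We use two standard tools. The first is the Hedge bound~\cite[Theorem 2.2]{CL06}. Let $c^1,\dots,c^t\in[0,L]^d$, and let $\lambda^\tau\in\Delta_d$ satisfy $\lambda^\tau_e\propto\exp(-\frac1n\sum_{\tau'<\tau}c_e^{\tau'})$. Then
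\begin{equation}\label{eq:hedge}
\sum_{\tau\le t}\lambda^\tau\cdot c^\tau\le\min_e\sum_{\tau\le t}c^\tau_e+n\ln d+\frac{tL^2}{8n}.
\end{equation}
The second is the minimax theorem in the following form~\cite{Fan53}. If $I$ is compact and convex, $\Pi$ is convex, and $g:I\times\Pi\to\mathbb R$ is continuous and concave in its first argument and affine in its second, then $\max_I\inf_\Pi g=\inf_\Pi\max_Ig$.

Throughout, $K=\binom k2$. Given a resolution $n\ge2$, a \emph{grid} distribution is one whose entries are multiples of $1/n$. We round responses upward by setting $\overline W_{yy'}(a)=(\lfloor n^2W_{yy'}(a)\rfloor+1)/n^2$. The \emph{gain} of the duel $e$ is
\[
c_e(W)=\max\{0,\,C^e_{\bs}(\overline W)\}\in[0,2\ln n].
\]
A call to the learner \emph{succeeds} if its output meets the guarantee within the requested slack.

\section{Adaptive Boosting}\label{sec:boost}

All our upper bounds on the number of calls come from Algorithm~\ref{alg:main}. The guarantee $Z$ is not among its inputs.

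\begin{theorem}\label{thm:achieve}
Fix tilts $\bs^J$ for every $J$. Consider the booster that runs Algorithm~\ref{alg:main} with $n=1+\lceil(\ln\frac1\eps)^{1/(4K)}\rceil$, with $T=\lceil\ln^2\frac1\eps\rceil$, and with a sample of the size given by Lemma~\ref{lem:sound}. On every guarantee it achieves rate $\min_J\inf_\lambda V_J(\lambda,\bs^J)$.
\end{theorem}

Choosing the tilts according to $Z$ gives $\capa(Z)\ge\underline R(Z)$. Choosing all of them equal to $1/2$ gives one booster that achieves $R_{1/2}(Z)$ on every $Z$. Together with Theorem~\ref{thm:converse} below, this proves the inequalities of Theorem~\ref{thm:multi} and the first item of Theorem~\ref{thm:adaptive}.

The algorithm keeps two weightings for each duel, one for each of its labels, and records the total gain $G_e$ of the duel. Duels that lag behind receive higher priority. For the current priorities, the algorithm uses the query that did best when it was last tried. Every weak hypothesis is then used in every duel.

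\begin{algorithm}[ht]
\caption{Boosting by simultaneous duels}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE sample $(x_i,y_i)_{i=1}^m$; learner $\A$; tilts $(\bs^J)_J$; parameters $n,T,\eps,\delta$.
\STATE Let $J$ be the set of labels in the sample. If $|J|=1$, return that label. Otherwise set $\bs=\bs^J$.
\STATE Set $u_{yy'}(i)=1$ for all distinct $y,y'\in J$ and all $i$ with $y_i=y$. Set $G_e=0$ for $e\in E_J$.
\STATE Set $\last(\lambda,\mu)=+\infty$ for all grid priorities $\lambda$ and grid queries $\mu$.
\FOR{$t=1,\dots,T$}
\STATE Let $\lambda_e\propto e^{-G_e/n}$, and choose grid priorities $\hat\lambda$ with $\|\hat\lambda-\lambda\|_\infty\le1/n$.
\STATE Choose a grid query $\mu$ that maximizes $\last(\hat\lambda,\mu)$.
\STATE Let $\D_{yy'}$ be $u_{yy'}$ normalized. Obtain $h_t$ by calling $\A$ on $\widehat m=m_0(n^{-2},\frac\delta{2T})$ draws from $\sum\mu_{yy'}\D_{yy'}$.
\STATE Compute $W_{yy'}=\E_{i\sim\D_{yy'}}h_t(\cdot|x_i)$, and set $\last(\hat\lambda,\mu)=\hat\lambda\cdot c(W)$.
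\FOR{$e=\{y<y'\}\in E_J$}
\STATE Let $g_{t,e}=\ln(\overline W_{yy'}/\overline W_{y'y})$ if $c_e(W)>0$, and $g_{t,e}=0$ otherwise. Add $c_e(W)$ to $G_e$.
\STATE Multiply each $u_{yy'}(i)$ by $\sum_ah_t(a|x_i)e^{-(1-s_e)g_{t,e}(a)}$, and each $u_{y'y}(i)$ by $\sum_ah_t(a|x_i)e^{s_eg_{t,e}(a)}$.
\ENDFOR
\STATE \textbf{if} $\min_eG_e\ge\ln(4k/\eps)$ \textbf{then return} the predictor $\widehat h$ described in the text.
\ENDFOR
\RETURN \textbf{fail}.
\end{algorithmic}
\end{algorithm}

On input $x$, the predictor $\widehat h$ draws $a_\tau\sim h_\tau(\cdot|x)$ independently for $\tau\le t$. The duel $e=\{y<y'\}$ is won by $y$ if $F_e=\sum_\tau g_{\tau,e}(a_\tau)\ge0$, and by $y'$ otherwise. The prediction is the label that wins all its duels, or $\min J$ if there is none. If the weak hypotheses are deterministic, so is $\widehat h$.

The analysis has three steps, proved in Appendix~\ref{app:boost}. First, stopping certifies accuracy, whether or not the learner keeps its promise.

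\begin{lemma}\label{lem:sound}
There is $m=\widetilde O\big(T(\widehat m+k^2|\Sigma|)/\eps\big)$ such that, on $m$ i.i.d.\ examples, the probability that Algorithm~\ref{alg:main} returns a predictor of error above $\eps$ is at most $\delta/2$.
\end{lemma}

Second, the grid contains useful queries. Call $\mu$ \emph{$r$-good for $\lambda$} if $\lambda\cdot c(W)\ge r$ whenever $M_{\mu,W}$ is within $\ell_1$ distance $n^{-2}$ of $Z$.

\begin{lemma}\label{lem:good}
If $r<\inf_\lambda V_J(\lambda,\bs)$, then for all sufficiently large $n$, every $\lambda$ has an $r$-good grid query.
\end{lemma}

Third, the algorithm loses little in searching for these queries, and it keeps the duels level.

\begin{lemma}\label{lem:progress}
Let $r>0$ and $L=2\ln n$. Suppose that every grid $\lambda$ has an $r$-good grid query and that all calls succeed. Then after $t$ rounds
\[
\min_eG_e\ge r\big(t-(n+1)^{3K}\big)-n\ln K-t\,(KL+L^2)/n .
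\]
If $k=2$, the single duel satisfies $G_e\ge r(t-n-1)$.
\end{lemma}

\paragraph{Comparison with earlier bounds.}
For planar guarantees, the algorithm of~\cite{B26} makes $O(\gamma^{-2}\log m\log(1/\gamma))$ calls when given $\gamma\le\gamma^*/2$. Running Algorithm~\ref{alg:main} with $n=8,16,32,\dots$ gives Theorem~\ref{thm:angle}. This replaces $\gamma$ by $\theta\ge4\gamma^*$, replaces $\log m$ by $\log(1/\eps)$, and removes the factor $\log(1/\gamma)$. Our optimality claims concern calls, and we have not optimized the sample size. For general multiclass guarantees the table $\last$ has size exponential in $K$, so the rate may set in only at very small $\eps$.

\section{Confidence Boosting}\label{sec:conf}

We now explain Theorem~\ref{thm:confidence}. The centerpoint of~\cite{B26} requires a two-thirds majority of successful calls because error vectors are two-dimensional. We reduce the problem to one dimension, where a median requires only a simple majority.

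We boost while holding the fraction $q$ of positive examples at its value in the sample, and we repeat each call many times. If some repetition beats a coin in every round, boosting succeeds, and a nearly perfect predictor meets every planar guarantee. Otherwise, in some round, all the returned error vectors nearly dominate points of the segment $\{((1-q)p,\,q(1-p)):0\le p\le1\}$. This segment consists of the error vectors of coins. We return the median coin. Its errors depend only on the label marginal, so they are nearly the same under the original distribution. The proof, including the impossibility at $1/2$, is in Appendix~\ref{app:conf}.

\paragraph{Discussion.}
For fixed $\delta_0<1/2$, our amplifier makes $\widetilde O(\eps^{-2}\log(1/\delta))$ calls, so the centerpoint method remains cheaper when $\delta_0<1/3$. The barrier at $1/2$ is caused only by guarantees that cannot be boosted. If $Z$ is boostable, any $\delta_0<1$ suffices. Indeed, one can repeat each call of Algorithm~\ref{alg:main} often enough that some repetition succeeds with high probability, and keep the hypothesis of largest gain.

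\section{Lower Bounds}\label{sec:lower}

We first show that knowledge of $Z$ does not allow a booster to exceed $\overline R(Z)$.

\begin{theorem}\label{thm:converse}
Every guarantee satisfies $\capa(Z)\le\overline R(Z)$.
\end{theorem}

The hard instance has one block of points for each duel. Fix $J$, and for every query $\mu$ fix a finitely supported distribution $\pi_\mu$ on $Z[\mu]$. Let $\X=E_J\times[N]$, and choose each label $f(e,i)$ independently and uniformly from the two labels of $e$. A point with label $y$ in the block $\{y,y'\}$ has \emph{type} $(y,y')$. On input $S$, the learner $\A_f$ acts as follows.
\begin{enumerate}
\item If the labels in $S$ are inconsistent with each other or with the blocks, it repairs them by a fixed rule that does not look at $f$.
\item It computes the empirical distribution $\hat\mu$ of the types in $S$, and draws $W\sim\pi_{\hat\mu}$.
\item Independently for each $x\in\X$, it draws $v(x)\sim W_{yy'}$, where $(y,y')$ is the type of $x$ under $f$.
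\item It predicts $v(x)$ at each point outside $S$. At a point that appears in $S$ with type $(y,y')$, it predicts at random according to $W_{yy'}$.
\end{enumerate}
We run a booster on the uniform distribution and abort it if it attempts more than $T$ calls. If it stops earlier, we append dummy calls. Let $W^1,\dots,W^T$ be the responses drawn, and for $e=\{y<y'\}$ let $P_e=\bigotimes_tW^t_{yy'}$ and $Q_e=\bigotimes_tW^t_{y'y}$.

\begin{lemma}\label{lem:instance}
For every $f$, the learner $\A_f$ is a $Z$-learner for $\{f\}$, with a function $m_0$ that depends only on $k$ and $|\Sigma|$. Fix a booster, its inputs, $T$, and $\eta>0$. If $N$ is large enough, then with probability at least $1-\eta$ the booster is aborted or has error at least
\[
\frac1{2|E_J|}\sum_{e\in E_J}\ \sum_{a\in\Sigma^T}\min\{P_e(a),Q_e(a)\}-\eta .
\]
\end{lemma}

The next lemma bounds the inner sum. It allows zero probabilities, as is necessary for one-sided guarantees.

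\begin{lemma}\label{lem:testing}
Let $P=\bigotimes_{t\le T}P_t$ and $Q=\bigotimes_{t\le T}Q_t$, where $C_s(P_t,Q_t)\le c$ for all $s$ and $t$. Let $0<\sigma<1/2$ and $L^*=\max_{\sigma\le s\le1-\sigma}\sum_tC_s(P_t,Q_t)$. Then
\[
\sum_a\min\{P(a),Q(a)\}\ge\exp\Big(-\frac{L^*}{1-\sigma}-\frac{\sqrt{2Te^c}}\sigma\Big).
\]
\end{lemma}

To prove Theorem~\ref{thm:converse}, we use the minimax theorem to choose $\pi_\mu$ so that it is effective against all tilts at once.

\paragraph{The price of adaptivity.}
Let $\Y=\Sigma=\{-,+\}$, and let $q_b$ denote the marginal probability of the label $b$. The guarantees in the second item of Theorem~\ref{thm:adaptive} are
\begin{equation}\label{eq:Zb}
Z_b=\{M:q_b\le2/3\}\ \cup\ \{M:M(-b,b)=0,\ M(b,-b)\le q_b/2\},\qquad b\in\{-,+\}.
\end{equation}
In words, when the label $b$ is prevalent, the learner identifies half of its examples and raises no false alarm. A booster that knows $b$ halves the unidentified part of that class with each call. A booster that does not know $b$ may work on the wrong class. The learner cooperates there for half of the calls and then stops, and progress on one class does not add to progress on the other. The proofs for this section are in Appendix~\ref{app:lower}.

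\paragraph{Discussion.}
Two questions remain open. For general guarantees with $k\ge3$, we have located the capacity only between $\underline R$ and $\overline R$. Also, the sets in~\eqref{eq:Zb} are not planar, and the price of adapting to planar guarantees alone may be smaller than two.

\appendix
\section{Technical Claims}

\subsection{Missing Proofs of Section~\ref{sec:boost}}\label{app:boost}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
\emph{Training error.} Fix a round and a duel $e=\{y<y'\}$, and write $P=\overline W_{yy'}$, $Q=\overline W_{y'y}$, $s=s_e$. If $c_e(W)>0$, the total weights of $u_{yy'}$ and $u_{y'y}$ are multiplied by
\[
\sum_aW_{yy'}(a)\Big(\frac{Q(a)}{P(a)}\Big)^{1-s}
\qquad\text{and}\qquad
\sum_aW_{y'y}(a)\Big(\frac{P(a)}{Q(a)}\Big)^{s}.
\]
Since $W\le\overline W$, both factors are at most $\sum_aP(a)^sQ(a)^{1-s}=e^{-c_e(W)}$. If $c_e(W)=0$, the weights do not change. So each total weight is at most $e^{-G_e}$ times its initial value.

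The draws $a_\tau$ are independent. Hence, at a point $x_i$ with label $y$, we have $u_{yy'}(i)=\E e^{-(1-s)F_e}\ge\Pr[F_e<0]$. At a point with label $y'$, we have $u_{y'y}(i)=\E e^{sF_e}\ge\Pr[F_e\ge0]$. The predictor errs only if the true label loses a duel. Therefore, when the algorithm stops, its training error is at most $(k-1)e^{-\min_eG_e}\le\eps/4$.

\emph{Generalization.} Condition on the learner's random bits for each call, which are independent of the sample. The output is determined by the stopping time, the set $J$, the rounded responses, and the at most $\kappa=T\widehat m$ examples passed to the learner. Describing these examples by their indices gives at most
\[
H=(T+1)\,2^k\,(n^2+1)^{k^2|\Sigma|T}\,m^\kappa
\]
descriptions. Let $m\ge2\kappa$. Fix a description, and condition on the examples it indexes. The predictor is then fixed, and the remaining examples, at least $m/2$ in number, are i.i.d. A training error of at most $\eps/4$ implies an average loss of at most $\eps/2$ on them. If the true error exceeds $\eps$, the multiplicative Chernoff bound for $[0,1]$-valued variables gives this event probability at most $e^{-\eps m/16}$. By a union bound, $m\ge(16/\eps)\ln(2H/\delta)$ suffices. This holds for an $m$ of the stated order.
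\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Suppose that for infinitely many $n$, some $\lambda^n$ has no $r$-good grid query. Pass to a subsequence with $\lambda^n\to\lambda$. Choose $\mu$ with $\min_{W\in Z[\mu]}\sum_e\lambda_eC^e_{\bs}(W)>r$, and choose grid queries $\mu^n\to\mu$. Since $\mu^n$ is not $r$-good, there is $W^n$ such that $M_{\mu^n,W^n}$ is within $n^{-2}$ of $Z$ and $\lambda^n\cdot c(W^n)<r$. Pass to a further subsequence with $W^n\to W$. As $Z$ is closed, $W\in Z[\mu]$.

The rounded responses also converge to $W$, so $c_e(W^n)\to C^e_{\bs}(W)$ in $[0,\infty]$. Dropping the nonnegative terms with $\lambda_e=0$, we get
\[
r\ge\liminf_n\lambda^n\cdot c(W^n)\ge\sum_e\lambda_eC^e_{\bs}(W)>r,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
The confusion matrix of $h_t$ on the queried distribution is $M_{\mu,W}$. So for each $\hat\lambda$, the entry of $\last$ that belongs to an $r$-good query is always at least $r$. An entry that receives a value below $r$ is therefore never selected again. The table has at most $(n+1)^{3K}$ entries, so $\hat\lambda\cdot c(W)\ge r$ in all but that many rounds. In the remaining rounds the gains are nonnegative. For $k=2$ the table has $n+1$ entries and $\hat\lambda=1$, which proves the second claim.

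In general, $\lambda\cdot c(W)\ge\hat\lambda\cdot c(W)-KL/n$ in each round. Summing over the rounds and applying~\eqref{eq:hedge} proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:achieve}]
Let $0<r'<r<\min_J\inf_\lambda V_J(\lambda,\bs^J)$, and put $\ell=\ln(1/\eps)$. With probability at least $1-\delta/2$, all calls succeed. As $\eps\to0$ we have $n\to\infty$, so Lemma~\ref{lem:good} eventually applies to each of the finitely many sets $J$. Moreover $(n+1)^{3K}+n\ln K=o(\ell)$ and $(KL+L^2)/n=o(1)$.

Let $t=\lfloor\ell/r'\rfloor$, which is at most $T$ for small $\eps$. If round $t$ is reached, Lemma~\ref{lem:progress} gives $\min_eG_e\ge(r/r'-o(1))\ell\ge\ln(4k/\eps)$. So the algorithm stops within $t$ calls. Lemma~\ref{lem:sound} bounds its error.
\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:conf}}\label{app:conf}

For a binary hypothesis, let $\alpha$ and $\beta$ be its error rates conditional on a negative and on a positive label. Let $a=\phi(\alpha)$ and $b=\phi(\beta)$. The two rows $P,Q$ of its channel satisfy
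\begin{equation}\label{eq:trig}
e^{-C_{1/2}(P,Q)}=\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}=\sin(a+b),\qquad 1-\alpha-\beta=\cos(a+b)\cos(a-b).
\end{equation}
For $u,v\in[0,1]$ we have $\sqrt{(u+n^{-2})(v+n^{-2})}\le\sqrt{uv}+2/n$. Using $-\ln x\ge1-x$, the gain at $s=1/2$ therefore satisfies
\begin{equation}\label{eq:gain}
c_e(W)\ge1-\sin(a+b)-4/n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
We measure slack coordinatewise in $(\FP,\FN)$, as in~\cite{B26}.

\emph{The case $\delta_0<1/2$.} Let $\eps,\delta$ be the required slack and failure probability. Put $n=\lceil256/\eps^2\rceil$ and $T=\lceil64\eps^{-2}\ln(8/\eps)\rceil$. Draw a sample large enough that its fraction $q$ of positive examples is within $\eps/2$ of the true one, except with probability $\delta/4$. If $q\in\{0,1\}$, return the observed label. It has error at most $\eps/2$.

Otherwise run Algorithm~\ref{alg:main} with $s=1/2$, always using the query that gives mass $q$ to the positive label. In each round make $\rho$ independent calls with slack $\eps/4$, where $\rho=O((1/2-\delta_0)^{-2}\ln(T/\delta))$ is odd. By Hoeffding's inequality, except with probability $\delta/4$, more than half of the calls succeed in every round. Let $\alpha_j,\beta_j$ be the conditional error rates of the $j$-th hypothesis of a round. They can be computed exactly on the weighted sample.

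If $\alpha_j+\beta_j\le1-\eps/4$ for some $j$, use that hypothesis for the update. By~\eqref{eq:trig} it has $\cos(a+b)\ge\eps/4$, so by~\eqref{eq:gain} its gain is at least $\eps^2/32-4/n\ge\eps^2/64$. If this happens in every round, the algorithm stops by round $T$. Lemma~\ref{lem:sound} applies once the selected indices $j$ are added to the description, which multiplies $H$ by $\rho^T$. So, for a large enough sample and except with probability $\delta/2$, the output has error at most $\eps$. It then meets $Z$ within $\eps$.

Suppose instead that in some round $\alpha_j+\beta_j>1-\eps/4$ for all $j$. Let $p$ be the median of the $\alpha_j$, and return the coin that predicts $+$ with probability $p$. For each successful $j$ there is $\bz^j\in Z$ with
\[
(1-q)\alpha_j\le z^j_1+\eps/4,\qquad q(1-\alpha_j)\le q\beta_j+\eps/4\le z^j_2+\eps/2 .
\]
Since the successful calls form a majority, there are successful $j,j'$ with $\alpha_j\le p\le\alpha_{j'}$. Taking the corresponding convex combination gives $\bz\in\conv(Z)$ with $(1-q)p\le z_1+\eps/2$ and $q(1-p)\le z_2+\eps/2$. Replacing $q$ by the true marginal adds at most $\eps/2$ to each left-hand side. So the coin meets $\conv(Z)$ within $\eps$.

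\emph{The case $\delta_0\ge1/2$.} Let $\F$ consist of all binary functions on $\mathbb N$, and let $\A$ return each of the two constant hypotheses with probability $1/2$. Then $\A$ is both a $(\delta_0,\{(1,0)\})$-learner and a $(\delta_0,\{(0,1)\})$-learner. An amplifier that works for both sets would produce, with probability at least $1-2\delta$, a hypothesis with $\FN\le\eps$ and $\FP\le\eps$. It would thus PAC learn a class of infinite VC dimension, which is impossible.
\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
\emph{The learner is valid.} Fix $f$ and any distribution $\D$ on $\X$. Let $\mu$ be the distribution of types under $\D$, let $S$ consist of $m$ i.i.d.\ examples, and let $M$ be the confusion matrix of the output. Given $S$ and $W$, each entry of $M-M_{\mu,W}$ is a sum of independent centered variables. Its variance is at most $\sum_{x\notin S}\D(x)^2$, and the expectation of this quantity is
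\[
\sum_x\D(x)^2(1-\D(x))^m\le1/m .
\]
Also $\|M_{\mu,W}-M_{\hat\mu,W}\|_1\le\|\mu-\hat\mu\|_1$, whose expectation is at most $k^2/\sqrt m$. Since $M_{\hat\mu,W}\in Z$, the expected distance from $M$ to $Z$ is at most $(k|\Sigma|+k^2)/\sqrt m$. By Markov's inequality we may take $m_0(\xi,\delta)=\lceil(k|\Sigma|+k^2)^2/(\xi\delta)^2\rceil$.

\emph{The error of the booster.} Below, $o(1)$ denotes a term that tends to zero in probability as $N\to\infty$. Draw in advance all the examples the booster may use. Their number does not depend on $N$. Let the \emph{transcript} consist of these examples, the booster's random bits, and the pairs $(W^t,v_t)$ for $t\le T$. It determines all inputs to the learner, all returned hypotheses, and the booster's output.

The input to call $t$ is a function of the earlier part of the transcript. So the likelihood of a transcript depends on $f$ only through the labels of the training examples and the factor
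\[
\prod_{x\in\X}\prod_{t\le T}W^t_{\mathrm{type}(x)}(v_t(x)).
\]
Hence, given the transcript, the labels outside the training set are independent. For such a point in block $e$ with pattern $a=(v_t(x))_{t\le T}$, the two labels have posterior odds $P_e(a):Q_e(a)$. Any prediction there is wrong with conditional probability at least $\min\{P_e(a),Q_e(a)\}/(P_e(a)+Q_e(a))$.

Next we count the patterns. Each type makes up a fraction $1/2+o(1)$ of its block. Given $f$, the past, and $W^t$, the points of a given type and pattern $(a_1,\dots,a_{t-1})$ receive their next symbols independently according to $W^t$. By Chebyshev's inequality and induction on $t$, the fraction of block $e$ with pattern $a$ is $(P_e(a)+Q_e(a))/2+o(1)$.

There are finitely many pairs $(e,a)$, and the training set has vanishing mass. So the conditional expectation of the error is at least $\frac1{2|E_J|}\sum_e\sum_a\min\{P_e(a),Q_e(a)\}-o(1)$. Its conditional variance is at most $1/N$, and the claim follows.
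\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:testing}]
Let $L(s)=\sum_tC_s(P_t,Q_t)$, and fix a maximizer $s$ of $L$ on $[\sigma,1-\sigma]$. Let $R=e^{L^*}P^sQ^{1-s}$, which is a product distribution, and let $\Lambda=\ln(P/Q)$ on its support. Then $L'(s)=-\E_R\Lambda$. On this support,
\[
\min\{P,Q\}=R\,e^{-L^*-\psi(\Lambda)},\qquad\text{where }\psi(u)=\max\{-(1-s)u,\,su\}.
\]
The function $\psi$ is $1$-Lipschitz, so Jensen's inequality gives
\[
-\ln\sum_a\min\{P(a),Q(a)\}\le L^*+\psi(-L'(s))+\sqrt{\operatorname{Var}_R\Lambda}.
\]
If $L'(s)=0$, the middle term vanishes. If $L'(s)>0$, then $s=1-\sigma$, and $L'(s)\le L^*/s$ because $L$ is concave and nonnegative. The middle term is then at most $\sigma L^*/(1-\sigma)$. The case $L'(s)<0$ is symmetric.

Under $R$, the variable $\Lambda$ is the sum of the independent terms $\Lambda_t=\ln(P_t/Q_t)$. The $t$-th factor of $R$ satisfies $R_t\le e^c\max\{P_t,Q_t\}e^{-\sigma|\Lambda_t|}$. Since $u^2e^{-\sigma|u|}\le\sigma^{-2}$, we get $\E_R\Lambda_t^2\le2e^c/\sigma^2$. Summing over $t$ bounds the variance.
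\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\overline R(Z)<R<\infty$. Choose $J$ and $\lambda$ with $V_J(\lambda,\bs)\le R$ for all $\bs$. Fix $0<\sigma<1/2$, and define
\[
I=[\sigma,1-\sigma]^{E_J},\qquad\Gamma(\bs,W)=\sum_e\lambda_eC^e_{\bs}(W),\qquad Z'[\mu]=\Big\{W\in Z[\mu]:\Gamma(\half,W)\le\frac R{2\sigma}\Big\}.
\]
For $\bs\in I$, a minimizer of $\Gamma(\bs,\cdot)$ over $Z[\mu]$ has value at most $R$, so it lies in $Z'[\mu]$ by~\eqref{eq:concave}. Let $\lambda_{\min}$ be the smallest positive entry of $\lambda$, and let $c=R/(\sigma\lambda_{\min})$. Again by~\eqref{eq:concave}, we have $C^e_{\bs}(W)\le c$ for all tilts, all $W\in Z'[\mu]$, and all $e$ with $\lambda_e>0$. A concave function from $(0,1)$ to $[0,c]$ is $(c/\sigma)$-Lipschitz on $[\sigma,1-\sigma]$. Hence, for $W\in Z'[\mu]$, the function $\Gamma(\cdot,W)$ is concave, bounded by $c$, and $(c/\sigma)$-Lipschitz on $I$ in the sup norm.

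Apply the minimax theorem to $I$ and the set of finitely supported distributions on $Z'[\mu]$. It gives a distribution $\pi_\mu$ with
\[
\E_{W\sim\pi_\mu}\Gamma(\bs,W)\le R+\sigma\qquad\text{for all }\bs\in I .
\]
Use these distributions in the learner $\A_f$. Apply Azuma's inequality, with deviation $\sigma T/2$, at each point of a finite $\sigma^2/(2c)$-net of $I$. With probability tending to one as $T\to\infty$, uniformly in the booster and in $N$, we obtain
\[
\sum_{t\le T}\Gamma(\bs,W^t)\le(R+2\sigma)T\qquad\text{for all }\bs\in I .
\]
The coordinates of $\bs$ can be maximized separately. So some duel $e$ with $\lambda_e>0$ satisfies $\max_{\sigma\le s_e\le1-\sigma}\sum_tC^e_{\bs}(W^t)\le(R+2\sigma)T$.

Let $r>(R+2\sigma)/(1-\sigma)$ and $\eps=e^{-rT}$. For large $T$, Lemma~\ref{lem:testing} gives $\frac1{2|E_J|}\sum_a\min\{P_e(a),Q_e(a)\}>2\eps$ for this duel. Run any booster with this $\eps$ and with $\delta=1/4$, and apply Lemma~\ref{lem:instance} with $\eta=\eps$. With probability at least $1/2$, the booster makes more than $T=\ln(1/\eps)/r$ calls or has error above $\eps$. By averaging, the same holds for some fixed $f$. The function $m_0$ does not depend on $T$, so $\capa(Z)\le r$. Let $r\downarrow(R+2\sigma)/(1-\sigma)$, then $\sigma\downarrow0$, and then $R\downarrow\overline R(Z)$.
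\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}, second item]
Consider the guarantees~\eqref{eq:Zb}. When $2/3<q_b<1$, the minimum in Theorem~\ref{thm:binary} is $s\ln2$ or $(1-s)\ln2$, depending on $b$. For other marginals it is zero. So $\capa(Z_b)=\ln2$.

\emph{The learners.} Fix $0<\eta<1/10$ and $T$. Put $p=1/2-\eta$ and $n=\lceil(1+\eta)T/2\rceil$. Let $\X=[N]$, and let $f$ be uniformly random. Independently for each point $x$ and each sign $b$, draw a \emph{level} $\ell_b(x)\in\{1,2,\dots\}$ with $\Pr[\ell_b(x)>j]=p^j$. For $j\ge0$ define the nested sets
\[
U_b^j=\{x:f(x)=b,\ \ell_b(x)\le j\}.
\]
On input $S$, the learner $\A$ finds the majority label $b$, breaking ties toward $+$. Let $u$ be the empirical distribution of the points labeled $b$ in $S$, and let $H=\{x:u(x)\ge\eta^4\}$. The learner finds the least index $j\ge0$ such that
\[
u(\{x\notin H:\ell_b(x)>j\})\le1/2 .
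\]
It predicts $b$ on $U^j_b\cup H$, and $-b$ elsewhere. The learner $\A_b$ is the same, except that it uses the index $\min\{j,n\}$ when the majority label is $-b$.

For every $f$ and all levels, $\A_b$ is a $Z_b$-learner for $\{f\}$. Indeed, there is nothing to check if $q_b\le2/3$. Otherwise $b$ is the majority label with high probability. In that case no point with label $-b$ is predicted as $b$, and at most half of the sample points with label $b$ are missed. The possible sets of missed points have the form $f^{-1}(b)\setminus(U_b^j\cup H)$ with $|H|\le\eta^{-4}$. They have at most $(m+1)^{1+\eta^{-4}}$ traces on $m$ points. The Vapnik--Chervonenkis uniform convergence bound now gives the guarantee, with a function $m_0$ that depends only on $\eta$.

\emph{Each call uncovers about one level.} Run a booster on the uniform distribution with any of these three learners, for at most $T$ calls. Let $d_b$ be the largest index used so far with majority label $b$, initially zero. The learner can expose the sets $\{x:\ell_b(x)\le j\}$ in increasing order of $j$, and only as needed. So the history is determined by $f$, the training examples, the booster's random bits, and these sets for $j\le d_b$. Given this information, the excess levels $\ell_b(x)-d_b$ of the points with $\ell_b(x)>d_b$ are independent and have the original distribution.

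Consider the next call, and let $i\ge1$. The variable $u(\{x\notin H:\ell_b(x)>d_b+i\})$ has conditional mean at most $p^i\le1/2-\eta$ and conditional variance at most $\eta^42^{-i}$. By Chebyshev's inequality, the index used exceeds $d_b+i$ with probability at most $\eta^22^{-i}$. Hence the increment $\Delta$ of $d_++d_-$ satisfies $\E(\Delta-1)_+\le\eta^2$. By Markov's inequality, at the end of the run
\begin{equation}\label{eq:depth}
\Pr[d_++d_-\le(1+\eta)T]\ge1-\eta .
\end{equation}

\emph{One of the two learners keeps both indices small.} In the run with $\A$, let $B_b$ be the event that $d_b$ exceeds $n$ at a time when $d_{-b}\le n$. The events $B_+$ and $B_-$ are disjoint, so $\Pr[B_b]\le1/2$ for some $b$. Run the booster with $\A_b$, using the same randomness.

Outside $B_b$ there are two cases. If neither index exceeds $n$ in the run with $\A$, the two runs coincide. Otherwise they coincide until the call at which $d_{-b}$ would exceed $n$. From that call on, the run with $\A_b$ has $d_{-b}=n$, and on the event in~\eqref{eq:depth} it ends with $d_b\le(1+\eta)T-n\le n$. So with probability at least $1/2-\eta$, the run with $\A_b$ uses no index above $n$.

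\emph{Small indices force a large error.} Condition on the training examples, the booster's random bits, and the sets $U^j_\pm$ for $j\le n$. Call a point \emph{blank} if it lies outside the training set and outside $U_+^n\cup U_-^n$. As $N\to\infty$, the fraction of blank points tends to $p^n$ in probability. Their labels are conditionally independent and uniform.

If the booster stops within $T$ calls and no index exceeds $n$, its output is determined by the conditioning and the sequence of indices. So it is one of at most $(n+1)^T$ predictors. By Hoeffding's inequality and a union bound, all of them have error above $p^n/4$, with probability tending to one as $N\to\infty$.

Thus, for large $N$ and with probability at least $1/3$, the booster makes more than $T$ calls or has error above $p^n/4$. By averaging we may fix $f$ and the levels. Let $r>\frac{1+\eta}2\ln\frac1p$, and take $\eps=e^{-rT}$ and $\delta=1/4$. For all large $T$ we have $\eps<p^n/4$, and $m_0$ does not depend on $T$. So the booster does not achieve a rate above $r$ on both guarantees. Letting $\eta\to0$ completes the proof.
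\end{proof}

\subsection{Cost-Sensitive Guarantees}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:multi}]
For a pair $e$, let $R_e=\sup_sV_e(1,s)$. By Theorem~\ref{thm:binary}, this is the capacity of the restriction of $Z$ to the true labels in $e$. Taking $J=e$ gives $\overline R(Z)\le\min_eR_e$. It remains to show that $\underline R(Z)\ge r$ for every $r<\min_eR_e$.

For each $e$, choose a tilt $s_e$ and a query $\mu^e$ on the two ordered pairs of $e$ such that the function
\[
\varphi_e(u)=\min\{C^e_{\bs}(W):\langle w,M_{\mu^e,W}\rangle\le u\}
\]
satisfies $\varphi_e(z)>r$. Here $\min\emptyset=\infty$. This function is convex, lower semicontinuous, nonnegative, and zero for large $u$. It is therefore the supremum of its affine minorants, all of which have nonpositive slope. So there is $\nu_e\ge0$ with $\varphi_e(u)\ge r-\nu_e(u-z)$ for all $u$.

Given $J$ and $\lambda$, write $\lambda_e\nu_e=\rho p_e$ with $\rho\ge0$ and $p\in\Delta_{E_J}$, and let $\mu=\sum_ep_e\mu^e$. Every $W\in Z[\mu]$ satisfies
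\[
\sum_e\lambda_eC^e_{\bs}(W)\ge r-\rho\sum_ep_e\big(\langle w,M_{\mu^e,W}\rangle-z\big)=r-\rho\big(\langle w,M_{\mu,W}\rangle-z\big)\ge r .
\]
The tilts do not depend on $\lambda$, so $\underline R(Z)\ge r$.
\end{proof}

\subsection{The Angular Margin}\label{app:angle}

In this subsection $q$ is the mass of the positive label, and we may assume that $Z\subseteq[0,1]^2$ is closed. For $0<q<1$, write $\alpha_{\bz}=z_1/(1-q)$ and $\beta_{\bz}=z_2/q$. The admissible channels are those with $\alpha\le\alpha_{\bz}$ and $\beta\le\beta_{\bz}$ for some $\bz\in Z$. Hence~\eqref{eq:trig} gives
\begin{equation}\label{eq:Rtheta}
R_{1/2}(Z)=-\ln\cos\theta(Z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
\emph{Third item.} By the dual formula for the margin in~\cite[Section 2]{B26}, a boostable $Z$ satisfies
\[
0<\gamma^*=\max_q\min_{\bz\in Z}\big(q(1-q)-qz_1-(1-q)z_2\big)=\max_{0<q<1}\min_{\bz\in Z}\ q(1-q)(1-\alpha_{\bz}-\beta_{\bz}).
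\]
At the maximizing $q$, every $\bz$ has $1-\alpha_{\bz}-\beta_{\bz}\ge4\gamma^*$. By~\eqref{eq:trig}, $\sin\theta\ge4\gamma^*$.

Conversely, $\cos(a-b)\ge\cos(a+b)$ in~\eqref{eq:trig}. So for every $0<t<\sin^2\theta$ there is $q$ with $\alpha_{\bz}+\beta_{\bz}\le1-t$ for all $\bz$. Replace $q$ by $q'=(1-t/2)q+t/4$. The sum becomes at most $(1-t)/(1-t/2)$, and $q'(1-q')\ge(t/4)(1-t/4)$. Hence $\gamma^*\ge t^2/8$. Now let $t\uparrow\sin^2\theta$.

\emph{First item.} For $n=8,16,32,\dots$, run Algorithm~\ref{alg:main} on a fresh sample, with $s=1/2$, confidence parameter $\delta/n$, and $T_n=n+1+\lceil n\ln(8/\eps)\rceil$. Return the first predictor produced. Except with probability $\sum_n\delta/n<\delta$, all calls succeed and any returned predictor has error at most $\eps$. We show that, on this event, a run with $n\ge1000/\theta^2$ returns a predictor. Summing the $T_n$ then proves the claim.

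Choose $q$ with $\phi(\alpha_{\bz})+\phi(\beta_{\bz})\le\pi/2-3\theta/4$ for all $\bz\in Z$. In particular $\alpha_{\bz},\beta_{\bz}\le1$. There is a multiple $q'$ of $1/n$ with
\[
q'\ge(1-3/n)q+1/n,\qquad1-q'\ge(1-3/n)(1-q)+1/n,
\]
because these conditions define an interval of length $1/n$. A successful call at $q'$ satisfies, for some $\bz\in Z$,
\[
\beta\le\frac{q\beta_{\bz}+n^{-2}}{(1-3/n)q+n^{-1}}\le\max\Big\{\frac{\beta_{\bz}}{1-3/n},\frac1n\Big\}\le\beta_{\bz}+\frac6n ,
\]
and likewise $\alpha\le\alpha_{\bz}+6/n$.

For $0\le y\le x\le\pi/2$ we have $\sin^2x-\sin^2y=\sin(x+y)\sin(x-y)\ge\sin^2(x-y)$. This implies $|\phi(u)-\phi(v)|\le\frac\pi2\sqrt{|u-v|}$. Therefore
\[
\phi(\alpha)+\phi(\beta)\le\frac\pi2-\frac{3\theta}4+\pi\sqrt{6/n}\le\frac\pi2-\frac\theta2 .
\]
By~\eqref{eq:gain}, the gain is at least $1-\cos(\theta/2)-4/n\ge\theta^2/10-4/n\ge1/n$. So $q'$ is a $(1/n)$-good query, and Lemma~\ref{lem:progress} shows that the run stops by round $T_n$.

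\emph{Second item.} In Lemma~\ref{lem:instance}, let $\pi_\mu$ be a point mass at a minimizer of $C_{1/2}$ over $Z[\mu]$. By~\eqref{eq:Rtheta}, every response has $C_{1/2}\le-\ln\cos\theta\le\theta^2$, where we use $\theta\le1$. The Cauchy--Schwarz inequality gives
\[
\frac12\sum_a\min\{P_e(a),Q_e(a)\}\ge\frac14\Big(\sum_a\sqrt{P_e(a)Q_e(a)}\Big)^2\ge\frac14e^{-2\theta^2T}>2\eps .
\]
Apply the lemma with $\eta=\eps<1/8$, and fix $f$ by averaging.
\end{proof}

\paragraph{The examples.}
For the first row of the table, the channel $\alpha=\beta=1/2-\gamma$ is admissible for every $q$, and its largest $C_s$ is $-\frac12\ln(1-4\gamma^2)$. At $q=1/2$ every admissible channel has $1-\alpha-\beta\ge2\gamma$, so by~\eqref{eq:trig} the tilt $s=1/2$ attains this value.

For the second row, let $z=1/2-\gamma$, $u=\ln(q/z)$ and $v=\ln((1-q)/z)$. The inner minimum of Theorem~\ref{thm:binary} is zero unless $u,v>0$. In that case it equals
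\[
\min\{su,(1-s)v\}\le\frac{u+v}4\le-\frac12\ln(2z),
\]
with equality at $s=q=1/2$.

For the third row, the inner minimum is $s\ln(q/(1-\gamma))$ when $1-\gamma<q<1$, and zero otherwise. Its supremum is $-\ln(1-\gamma)$. The three margins follow from the dual formula above.

\end{document}
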